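# The Quadratic Cost of Knightian Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the VCG mechanism when each of $n$ players knows his own valuation only up to an additive $\delta$ and chooses a regret-minimizing strategy. Chiesa, Micali and Zhu proved that, in unrestricted combinatorial auctions of $m$ goods, pure strategies of this kind lose at most $2\min\{n,m\}\delta$ in social welfare.

We determine what becomes of this guarantee, for arbitrarily many goods, when either

(a) each player's valuations and reports are confined to a convex set of his own, or

(b) valuations are unrestricted, but the VCG optimizes over a restricted set of lotteries.

The worst-case loss is $(2+o(1))n^2\delta$ in case (a), for both pure and mixed strategies, and $(1+o(1))n^2\delta$ in case (b), for pure strategies. On non-convex domains, the loss in pure strategies is unbounded even for two players.

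# 1 Introduction

In [CMZ14a], Chiesa, Micali and Zhu show that regret minimization protects the VCG mechanism from the players' uncertainty about their own valuations. Their proof tests a report against opponents who can put any price on any bundle. Such opponents may not exist once the bidding language is restricted, or once the mechanism optimizes over a limited range, as many computationally efficient truthful mechanisms do [NR07, DD09].

In this report, we show that the linear guarantee does not survive these restrictions, and we find the guarantee that replaces it.

- We construct combinatorial auctions with convex domains in which *every* regret-minimizing profile loses $(2-\varepsilon)(n-1)^2\delta$ (Theorem 1).
- We prove that no convex domain, in an auction or elsewhere, has expected loss above $(2n^2+114n)\delta$ (Theorem 2).
- We show that, over a suitable range of lotteries, pure regret-minimizing strategies can lose $(1-\varepsilon)(n-1)^2\delta$ with unrestricted valuations (Theorem 3). This constant is also optimal.
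- We show that convexity cannot be dropped (Theorem 4).

**Earlier work.** Besides its bound for pure strategies, [CMZ14a] announces a bound of roughly $n^2\delta$ for mixed ones, again for unrestricted auctions. In undominated strategies, the VCG is robust in single-parameter domains [CMZ14b], but can lose $(2^m-3)\delta$ in unrestricted auctions [CMZ14c]. Ge and Berry [GB19] study the efficiency of particular $\varepsilon$-dominant strategies in a quantized VCG for polymatroids. Inefficient ex post equilibria of the VCG, which Theorem 4 resembles in spirit, appear in [HKMT04, RS12]. We know of no earlier bound for regret-minimizing players that covers all convex domains, and of no superlinear lower bound for their pure strategies.

The idea that individually cheap errors can be collectively expensive goes back at least to Akerlof and Yellen [AY85]. Our lower bounds use it in the form of a public project with quadratic cost. The work lies in making such errors exactly regret-minimizing inside an auction.

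# 2 Model

An *environment* has $n$ players, a set $X$ of alternatives, and for each player $i$ a *domain* $\Theta_i$ of bounded valuations $X\to\mathbb R$. Both the true valuation of $i$ and his report belong to $\Theta_i$. Utilities are quasi-linear.

In a *combinatorial auction*, $X$ is the set of allocations of $m$ goods. A valuation depends only on the player's own bundle, is non-negative, and vanishes on $\varnothing$. Valuations are *unrestricted* if $\Theta_i$ contains all such functions, and *monotone* if they never decrease when goods are added.

In an auction *over a range of lotteries*, $X$ is instead a compact set of distributions over allocations, each valued by its expectation. The VCG over such a range is known as a maximal-in-distributional-range mechanism [DD09].

## 2.1 Knightian Valuation Uncertainty

Following [CMZ14a], player $i$ knows only a non-empty *candidate set* $K_i\subseteq\Theta_i$ that contains his true valuation. He has no beliefs about his opponents.

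**Definition 2.1.** *The product $K=K_1\times\cdots\times K_n$ is* $\delta$-approximate *if any two members of the same $K_i$ differ by at most $\delta$ on every alternative. In an auction, we require this on every bundle.*

## 2.2 Social Welfare, the VCG, and Regret

**Social welfare.** Let $\mathrm{SW}(\theta,x)=\sum_i\theta_i(x)$ and $\mathrm{MSW}(\theta)=\max_{x\in X}\mathrm{SW}(\theta,x)$. We assume that the maximum is attained.

**The VCG mechanism.** On reports $v$, the mechanism chooses a maximizer $\mathsf{VCG}(v)$ of $\mathrm{SW}(v,\cdot)$. Ties are broken by an arbitrary fixed rule, and we assume measurability wherever we take expectations. A player with valuation $\theta_i$ obtains utility $\mathrm{SW}((\theta_i,v_{-i}),\mathsf{VCG}(v))$, minus a term that depends only on $v_{-i}$. We write
$$\mathrm{Loss}(\theta,v)=\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,\mathsf{VCG}(v)).$$
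The benchmark is thus always the best alternative in $X$.

**Regret-minimizing strategies.** Truthful reporting is a best response in the VCG. Hence the regret of a possibly mixed strategy $\sigma_i$ is
$$R_i(K_i,\sigma_i)=\sup_{\theta_i\in K_i}\ \sup_{v_{-i}\in\Theta_{-i}}\ \mathbb E_{v_i\sim\sigma_i}\,r_i(\theta_i,v),\qquad\text{where } r_i(\theta_i,v)=\mathrm{Loss}\big((\theta_i,v_{-i}),v\big).$$
We denote by $\mathsf{RM}^{\mathsf{pure}}(K)$ the profiles in which every player minimizes $R_i$ among his pure strategies. The set $\mathsf{RM}^{\mathsf{mix}}(K)$ is defined likewise for mixed strategies. Players randomize independently.

Let $e=v_i-\theta_i$, let $x=\mathsf{VCG}(v)$, and let $x'$ be optimal for $(\theta_i,v_{-i})$. Then
$$r_i(\theta_i,v)=e(x)-e(x')-\big(\mathrm{SW}(v,x)-\mathrm{SW}(v,x')\big)\le e(x)-e(x').\tag{2.1}$$

**Fact 2.2.** *If $K$ is $\delta$-approximate, every regret-minimizing strategy, pure or mixed, has regret at most $2\delta$. In an auction with unrestricted valuations, over any range, it has regret at most $\delta$.*

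Indeed, any report in $K_i$ has $|e|\le\delta$. If valuations are unrestricted, the report of the midpoints has $|e|\le\delta/2$, as in Claim 3.1 of [CMZ14a].

# 3 Results

## 3.1 A Quadratic Lower Bound

On convex domains, regret minimization can force a quadratic loss:

**Theorem 1.** *For all $\varepsilon\in(0,1)$, $\delta>0$ and $n\ge2$, there are a combinatorial auction with $n$ players and $O(n/\varepsilon^3)$ goods, whose domains are convex polytopes of monotone valuations, and a $\delta$-approximate $K$, with the following property. Under every tie-breaking rule, $\mathsf{RM}^{\mathsf{pure}}(K)$ and $\mathsf{RM}^{\mathsf{mix}}(K)$ are non-empty. For every profile $\sigma$ in either set and every $\theta\in K$, with probability one over $v\sim\sigma$,*
$$\mathrm{Loss}(\theta,v)\ge(2-\varepsilon)(n-1)^2\delta .$$

**Discussion.** If every player reported an arbitrary member of his candidate set, the loss would be at most $2n\delta$. In our auction, therefore, regret minimization is worse than guessing by a factor of about $n$.

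The loss is not due to a bad selection among minimizers. One player knows his valuation exactly, and each of the others has a *unique* regret-minimizing strategy, even among mixed ones. That strategy is undominated, since anything dominating it would have no larger regret. So the bound also holds for players who minimize $R_i$ only among their undominated strategies.

Nor can other payments help. On convex domains, every deterministic efficient dominant-strategy truthful mechanism has Groves payments [Hol79], and all of these give the same regrets.

The domains are built for the purpose and differ between players. We make no such claim for standard classes like submodular valuations.

**Proof.** Let $N=n-1$, and number the players $0,1,\dots,N$. We first show that it suffices to build an abstract environment with few alternatives.

**Claim 3.1.** *Consider an environment with $L\ge2$ alternatives and uniformly bounded domains. There are injective affine maps $v_i\mapsto\hat v_i$ into monotone valuations on $2(N+L-1)$ goods that preserve $\delta$-approximation, regrets and losses. Here the auction may use any tie-breaking rule, and the environment uses the rule this induces.*

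*Proof of Claim 3.1.* Name the alternatives $t=0,\dots,L-1$, and the goods $\alpha_j,\beta_j$ for $j\in[N+L-1]$. For $i\ge1$ define the package
$$P_i^t=\{\alpha_{t+i},\ \beta_{t+N+1-i}\},$$
and let $P_0^t$ consist of all goods outside $P_1^t\cup\dots\cup P_N^t$. The packages of each player are distinct, non-empty, and of equal size.

Let $B>0$ bound every $|v_i(t)|$, let $M=2nB$, and set
$$\hat v_i(S)=\begin{cases}M+v_i(t)&\text{if }S=P_i^t,\\ M+B&\text{if $S$ strictly contains a package of $i$},\\ 0&\text{otherwise.}\end{cases}$$
This valuation is monotone. The map is injective and affine, and it preserves $\delta$-approximation.

The allocation $P^t=(P_0^t,\dots,P_N^t)$ has welfare $nM+\mathrm{SW}(v,t)\ge n(M-B)$. An allocation that leaves some player without a package has welfare at most $(n-1)(M+B)$, which is smaller. So in an optimal allocation each player $i$ holds some package $P_i^{t_i}$.

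Let $t=t_0$. The other players can use only goods with indices in $\{t+1,\dots,t+N\}$. Suppose that $t_1=\dots=t_{i-1}=t$. The $\alpha$-goods left for player $i$ have indices at least $t+i$, so $t_i\ge t$. The $\beta$-goods left for him have indices at most $t+N+1-i$, so $t_i\le t$. By induction, the allocation is $P^t$.

Thus, for every profile, the optimal allocations are exactly the $P^t$ with $t$ optimal. Among the allocations $P^t$, welfare differences are the same as in the environment. □

**The environment.** By scaling, assume $\delta=1$. Let
$$q=\lceil6/\varepsilon\rceil,\quad\eta=1/q,\quad k=128q^3,\quad\rho=2-2\eta,\quad c=\frac{\rho}{(1+\eta)^2},\quad H=4n .$$
There are two kinds of alternatives:

- *levels* $\ell\in\{0,\eta,2\eta,\dots,N\}$, and
- *tests* $(i,a,y)$, where $i\in[N]$, $a\in[k]$ and $y=(y_1,y_2)\in\{0,1\}^2$.

The levels act as a public project with quadratic cost. The tests will force each player $i\ge1$ to overstate his value for it.

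For $i\ge1$, define valuations $\theta_i^1,\dots,\theta_i^k$ and $z_i$ as follows, with value $0$ wherever none is given:
$$\theta_i^a(i,a,y)=\eta y_1+(2-\eta)y_2-1,$$
$$z_i(i,a,y)=\eta y_1\ \text{ for every }a,\qquad z_i(\ell)=2c\ell .$$
Let $K_i=\{\theta_i^1,\dots,\theta_i^k\}$, and let $\Theta_i$ be the convex hull of $K_i\cup\{z_i\}$. On each alternative, at most one candidate is non-zero, and its value lies in $[-1,1]$. So $K_i$ is $1$-approximate.

The domain $\Theta_0$ consists of the valuations
$$w(\ell)=-c\ell^2-s\ell,\qquad w(i,a,y)=u_{ia}-py_1-\eta y_2,$$
whose parameters range over the polytope
$$0\le s\le3H,\qquad-2H\le u_{ia}\le s-2H,\qquad0\le p\le\eta .$$
Let $K_0=\{w^*\}$, where $w^*$ has $s=p=0$ and all $u_{ia}=-2H$.

Level $0$ has welfare $0$ under every profile. If $s\le H$, every test has welfare at most $1-H<0$. If $s>H$, every positive level has negative welfare, because $2cN<H$. Hence, for every profile in the domains:

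(∗) if $s\le H$, every optimal alternative is a level; if $s>H$, it is a test or level $0$.

**Claim 3.2.** *For every $i\ge1$, $R_i(K_i,z_i)\le\rho$.*

*Proof of Claim 3.2.* Fix a candidate $\theta_i^b$ and reports $v_{-i}$. Let $v=(z_i,v_{-i})$, and let $x,x',e$ be as in (2.1).

Suppose that $s\le H$. By (∗), $x$ and $x'$ are levels. The opponents' total value for level $\ell$ is $c\ell_0^2-c(\ell-\ell_0)^2$, for some real $\ell_0\le N-1$. So $x'$ is a level closest to $\ell_0$, and $x$ is a level closest to $\ell_0+1$. If $\ell_0+1\le0$, both are level $0$. Otherwise $|x-\ell_0|\le1+\eta$, and the regret is at most $c(1+\eta)^2=\rho$.

Suppose that $s>H$. On the tests and on level $0$, we have $0\le e\le1$, except that $e=\eta-1$ on the tests $(i,b,(y_1,1))$. If $x'$ is not one of these, (2.1) bounds the regret by $1\le\rho$. If $x'=(i,b,(y_1,1))$, then
$$\mathrm{SW}(v,x)\ge\mathrm{SW}\big(v,(i,b,(y_1,0))\big)=\mathrm{SW}(v,x')+\eta .$$
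So (2.1) bounds the regret by $1-(\eta-1)-\eta=\rho$. □

**Claim 3.3.** *For every $i\ge1$, every pure or mixed strategy other than $z_i$ has regret greater than $\rho$.*

*Proof of Claim 3.3.* Each report can be written uniquely as
$$v_i=(1-\nu)z_i+\sum_a\mu_a\theta_i^a,\qquad\text{where }\mu_a\ge0\text{ and }\nu=\sum_a\mu_a\le1 .$$
Draw $a\in[k]$ and $p\in[0,\eta]$ uniformly and independently, and let the true valuation be $\theta_i^a$. Player $0$ reports this $p$, together with $s=3H$, $u_{ia}=H$, and all other $u$-parameters equal to $-2H$. Every other opponent $j$ reports $z_j$.

Whatever $i$ reports, the VCG now chooses a test $(i,a,y)$. Its reported welfare is
$$H-\mu_a+\big(\eta(1-\nu+\mu_a)-p\big)y_1+\big((2-\eta)\mu_a-\eta\big)y_2 ,$$
and the regret of player $i$ is $(\eta-p)(1-y_1)+\rho(1-y_2)$.

We have $y_1=0$ whenever $p>\eta(1-\nu+\mu_a)$. So the first term of the regret averages, over $p$, to at least $\eta(\nu-\mu_a)^2/2$. Also, $y_2=1$ requires $\mu_a\ge\eta/2$, so $y_2\le4q^2\mu_a^2$. Finally,
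$$\frac1k\sum_a(\nu-\mu_a)^2\ge\Big(1-\frac1k\Big)^2\nu^2\ge\frac{\nu^2}4\qquad\text{and}\qquad\frac1k\sum_a\mu_a^2\le\frac{\nu^2}k .$$
Since $\rho\le2$, the regret averaged over $a$ and $p$ is at least
$$\rho+\nu^2\Big(\frac\eta8-\frac{8q^2}k\Big)=\rho+\frac{\eta\nu^2}{16}.$$
The distribution of $(a,p)$ does not depend on $v_i$. Therefore $R_i(K_i,\sigma_i)\ge\rho+\eta\,\mathbb E_{\sigma_i}[\nu^2]/16$. This exceeds $\rho$ unless $v_i=z_i$ almost surely. □

We can now finish the proof. By Claims 3.2 and 3.3, $z_i$ is the only regret-minimizing strategy of each player $i\ge1$.

Player $0$ has regret $0$ when he reports $w^*$, so all his regret-minimizing strategies have regret $0$. The chosen alternative therefore maximizes $w^*+\sum_iz_i$ almost surely. By (∗) it is the level maximizing $2cN\ell-c\ell^2$, namely $\ell=N$.

For every $\theta\in K$, this level has welfare $-cN^2$, while level $0$ has welfare $0$. The loss is thus at least $cN^2\ge(2-6\eta)N^2\ge(2-\varepsilon)N^2$. Since $L=qN+1+4kN$, Claim 3.1 turns the environment into an auction with $O(n/\varepsilon^3)$ goods. ■

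## 3.2 A Matching Upper Bound

Convexity alone limits the loss, however many alternatives there are. Let
$$\Phi(n)=\min\{2n^2-n,\ n^2+57n\}.$$

**Theorem 2.** *In every environment with convex domains, for every profile $\sigma$ of pure or mixed strategies with $R_i(K_i,\sigma_i)\le\rho$ for all $i$, and for every $\theta\in K$,*
$$\mathbb E_{v\sim\sigma}\,\mathrm{Loss}(\theta,v)\le\Phi(n)\rho .$$
*For pure strategies in a combinatorial auction of $m$ goods (without lotteries), $\Phi(n)$ can be replaced by $\Phi(\min\{n,2m\})$.*

**Discussion.** By Fact 2.2, regret-minimizing players lose at most $2\Phi(n)\delta$ in expectation. With Theorem 1, the worst case over convex domains is $(2+o(1))n^2\delta$, for both pure and mixed strategies.

We may also pad the auction of Theorem 1 with worthless goods and with players whose domain is $\{0\}$. It follows that, for $n\ge2$ and $m$ above an absolute constant, the worst case for pure strategies in auctions with convex domains is
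$$\Theta\big(\min\{n,m\}^2\,\delta\big).$$
The factor $\min\{n,m\}$ of [CMZ14a] is therefore squared.

In the proof, we test each player only against opponents whose reports lie between their actual reports and their true valuations. Convexity makes these reports available.

**Proof.** Fix $\theta\in K$ and draw $v\sim\sigma$. We may assume that the reports are uniformly bounded. Indeed, since $r_i\ge0$, conditioning $\sigma_i$ on $\sup|v_i|\le B$ multiplies its regret by at most $1/\Pr[\sup|v_i|\le B]$. The general case then follows by monotone convergence as $B\to\infty$.

For $s\in[0,1]^n$, let $v_j^s=(1-s_j)v_j+s_j\theta_j\in\Theta_j$, and define
$$h(s)=\mathbb E\,\mathrm{MSW}(v^s),\qquad g_i(s)=\mathbb E\big[(\theta_i-v_i)(\mathsf{VCG}(v^s))\big].$$
Evaluating $v^{s'}$ at the alternative $\mathsf{VCG}(v^s)$ gives
$$h(s')\ge h(s)+g(s)\cdot(s'-s)\qquad\text{for all }s,s'.\tag{3.1}$$
So $h$ is convex and Lipschitz, and $g(s)$ is a subgradient at $s$.

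Let $\mathbf 1_i$ be the $i$-th unit vector and $\mathbf 1$ the all-ones vector. If $s_i=0$, then $v_i^s=v_i$, and this report is independent of $v^s_{-i}\in\Theta_{-i}$. The bound on regret gives
$$h(s+\mathbf 1_i)-h(s)-g_i(s)=\mathbb E\,r_i(\theta_i,v^s)\le\rho\qquad\text{whenever }s_i=0.\tag{3.2}$$
The expected loss is the left side of the following inequality, which we shall derive from (3.1) and (3.2) alone:
$$h(\mathbf 1)-h(0)-\sum_ig_i(0)\le\Phi(n)\rho.\tag{3.3}$$

By scaling, assume $\rho=1$; the case $\rho=0$ follows by a limit. Subtracting an affine function, assume $h(0)=0$ and $g(0)=0$. Averaging $h$ and $g$ over all permutations of the coordinates, assume that $h$ is symmetric. These last two steps preserve (3.1), (3.2) and the left side of (3.3).

**Claim 3.4.** *Round each fractional coordinate $s_i$ of a point $s$ independently, to $1$ with probability $s_i$ and to $0$ otherwise. The expected increase of $h$ lies between $0$ and the sum of the fractional coordinates.*

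*Proof of Claim 3.4.* For $s_i=0$ and $u\in[0,1]$, we have
$$0\le(1-u)h(s)+u\,h(s+\mathbf 1_i)-h(s+u\mathbf 1_i)\le u .$$
The first inequality is convexity. The second follows from $h(s+u\mathbf 1_i)\ge h(s)+ug_i(s)$ and (3.2). Apply this to one coordinate at a time. □

The next claim bounds the interaction between two players. Part (b) is the source of the sharp constant.

**Claim 3.5.** *Let $\varphi:[0,1]^2\to\mathbb R$ be obtained from $h$ by fixing all but two coordinates. Then:*

*(a) $|\varphi(1,1)-\varphi(1,0)-\varphi(0,1)+\varphi(0,0)|\le4$, and*

*(b) $\mathbb E\big[\varphi(U,U')-\varphi(U,0)-\varphi(0,U')+\varphi(0,0)\big]\le\frac12$, where $U,U'$ are independent and uniform on $[0,1]$.*

*Proof of Claim 3.5.* Round the two free coordinates as in Claim 3.4. This shows that the average of $\varphi$ over the four corners is at most $\varphi(\frac12,\frac12)+1$. By convexity, $\varphi(\frac12,\frac12)$ is at most the average over either pair of opposite corners. This proves (a).

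For (b), let $\psi(r)=\varphi(r,0)+\varphi(0,r)$, and write $g_1,g_2$ for the two relevant components of $g$. Slice the square into segments parallel to the anti-diagonal. The mean of a convex function on a segment is at most its mean at the endpoints, so
$$\mathbb E\,\varphi(U,U')\le\frac12\int_0^1r\,\psi(r)\,dr+\frac12\int_0^1(1-r)\big(\varphi(r,1)+\varphi(1,r)\big)\,dr .$$
By (3.2),
$$\varphi(r,1)+\varphi(1,r)\le\psi(r)+g_2(r,0)+g_1(0,r)+2 .$$
Apply (3.1) in both directions between $(r,0)$ and $(0,r)$, and add. For $r>0$ this gives
$$g_2(r,0)+g_1(0,r)\le g_1(r,0)+g_2(0,r),$$
and the right side equals $\psi'(r)$ for almost every $r$. Integrating by parts,
$$\mathbb E\,\varphi(U,U')\le\frac12\int_0^1\psi+\frac12\int_0^1(1-r)\psi'(r)\,dr+\frac12=\int_0^1\psi-\varphi(0,0)+\frac12 .\qquad\square$$

Let $F(b)$ be the value of $h$ at a vertex with $b$ ones. We have $F(0)=0$, and $F(1)\le1$ by (3.2). By Claim 3.5a, the second differences of $F$ lie in $[-4,4]$. Hence
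$$F(n)\le n+4\binom n2=2n^2-n .$$

For the other bound, let $D(b)=F(b)-b^2$, and consider the slopes $S(b,j)=\big(D(b+j)-D(b)\big)/j$.

**Claim 3.6.** *For integers $b\ge0$ and $1\le j\le j'\le(n-b)/2$, we have $S(b,j')\le S(b,j)+3$.*

*Proof of Claim 3.6.* Let $G(a)$ be the expectation of $h$ when $b$ coordinates equal $1$, another $a$ are independent and uniform, and the rest equal $0$. By symmetry and Claim 3.5b, the second differences of $G$ are at most $\frac12$. So $G(a)-a^2/4$ is concave, and
$$\frac{G(2j')-G(0)}{j'}-j'\le\frac{G(2j)-G(0)}{j}-j.\tag{3.4}$$

Let $Y$ be binomial with parameters $2j$ and $\frac12$. By Claim 3.4,
$$\mathbb E F(b+Y)-j\le G(2j)\le\mathbb EF(b+Y).$$
On the integers, $F(t)+2t^2$ is convex and $F(t)-2t^2$ is concave. Jensen's inequality thus gives $|\mathbb EF(b+Y)-F(b+j)|\le2\operatorname{Var}Y=j$. Therefore
$$F(b+j)-2j\le G(2j)\le F(b+j)+j,$$
and likewise for $j'$. Since $G(0)=F(b)$, the left side of (3.4) is at least $S(b,j')+2b-2$. The right side is at most $S(b,j)+2b+1$. □

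We now walk from $0$ to $n$ in shrinking steps. Let $b_0=0$ and, while $b_t<n$, set
$$j_t=\max\{1,\lfloor(n-b_t)/4\rfloor\},\qquad b_{t+1}=b_t+j_t,\qquad S_t=S(b_t,j_t).$$
Since $S(0,1)\le0$, we have $S_0\le3$, using Claim 3.6 if $j_0>1$. Moreover $S_{t+1}\le S_t+9$, by the following two cases.

- If $j_t=1$, then $j_{t+1}=1$, and the second differences of $D$ are at most $2$.
- If $j_t\ge2$, then $j_t/2\le\lfloor3j_t/4\rfloor\le j_{t+1}\le j_t$. Claim 3.6, with $j=j_t$ and $j'=j_t+j_{t+1}$, gives $S_{t+1}\le S_t+3(j_t+j_{t+1})/j_{t+1}\le S_t+9$.

Also $n-b_t\le7j_t$, so $n-b_{t+1}\le6j_t$. It follows that
$$D(n)=\sum_tj_tS_t\le3n+9\sum_tt\,j_t=3n+9\sum_t(n-b_{t+1})\le57n .$$
Thus $F(n)\le n^2+57n$, which completes the proof of (3.3).

Finally, consider pure strategies in a combinatorial auction. Let $A=\mathsf{VCG}(v)$, and let $A^*$ be optimal for $\theta$. Let $J$ be the set of players with a non-empty bundle in $A$ or in $A^*$, so that $|J|\le\min\{n,2m\}$. Apply (3.3) to the restriction of the original $h$ to the face where $s_j=0$ for all $j\notin J$. We obtain
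$$\mathrm{MSW}(\theta_J,v_{-J})-\mathrm{SW}\big((\theta_J,v_{-J}),A\big)\le\Phi(|J|)\rho .$$
Players outside $J$ have value $0$ for both $A$ and $A^*$. So the left side is at least $\mathrm{Loss}(\theta,v)$. ■

## 3.3 Unrestricted Valuations

The quadratic loss can also be caused by the range alone:

**Theorem 3.** *For all $\varepsilon\in(0,1)$, $\delta>0$ and $n\ge2$, there are an auction with $n$ players, $3n-2$ goods and unrestricted valuations, over a range of lotteries, a $\delta$-approximate $K$, and a profile $v\in\mathsf{RM}^{\mathsf{pure}}(K)$, such that for every $\theta\in K$*
$$\mathrm{Loss}(\theta,v)\ge(1-\varepsilon)(n-1)^2\delta .$$

**Discussion.** Fact 2.2 and Theorem 2 bound the loss in this setting by $(n^2+57n)\delta$, so the leading constant is again optimal. Unlike Theorem 1, this theorem concerns one regret-minimizing profile rather than all of them. We leave open whether a superlinear loss is possible with unrestricted valuations and a range of *deterministic* allocations.

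**Proof.** Assume $\delta=1$, and number the players $0,\dots,N$, where $N=n-1$. Let
$$\eta=\varepsilon/3,\qquad\rho=1-\eta,\qquad c=\frac{(1-\eta)^2}{1+\eta}.$$
For $x\in\mathbb R^N$ with mean $\bar x$, define the quadratic form
$$Q(x)=c\bar x^2+\frac c\eta\sum_j(x_j-\bar x)^2 .$$
Choose $V$ so large that $(1-2\eta)V>1$ and that $\eta V$ exceeds every $|\partial_iQ|$ on $[0,N]^N$. For $x\in[0,N]^N$ and $y\in[0,1]^N$, let
$$C(x,y)=Q(x)+V\sum_ix_i+2V\sum_iy_i,$$
and let $Z$ be the maximum of $C$.

The goods are $\alpha_0$ and, for each $i\in[N]$, three goods $\alpha_i,\beta_i,\beta_i'$. The range has one lottery for each pair $(x,y)$, in which the players' bundles are drawn independently:

- player $i\ge1$ gets $\{\alpha_i\}$, $\{\beta_i\}$ or $\{\beta'_i\}$ with respective probabilities $\eta x_i/N$, $\rho y_i$ and $\rho(1-y_i)$, and nothing otherwise;
- player $0$ gets $\{\alpha_0\}$ with probability $1-C(x,y)/Z$, and nothing otherwise.

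Given a profile $v$, put
$$a_i=\frac{\eta\,v_i(\{\alpha_i\})}N,\qquad b_i=\rho\big(v_i(\{\beta_i\})-v_i(\{\beta_i'\})\big),\qquad w=\frac{v_0(\{\alpha_0\})}Z\ge0 .$$
Up to a term independent of the lottery, the welfare is
$$\Big[\sum_i(a_i-wV)x_i-wQ(x)\Big]+\Big[\sum_i(b_i-2wV)y_i\Big].\tag{3.5}$$
The two brackets are maximized separately. A player's regret is therefore the sum of a non-negative $x$-part and a non-negative $y$-part.

Let $K_0$ consist of one valuation with $w=1$. For $i\ge1$, let $K_i$ consist of the valuations with
$$\theta_i(\{\alpha_i\})=NV/\eta,\qquad\theta_i(\{\beta_i\})\in[V/\rho,\ V/\rho+1],\qquad\theta_i(\{\beta_i'\})\in[0,1],$$
and value $0$ on all other bundles. Every candidate has $a_i=V$, and the candidates' values of $b_i$ fill the interval $[V-\rho,V+\rho]$.

**Claim 3.7.** *For $i\ge1$, any report $z_i$ with $a_i=V+2c$ and $b_i=V$ minimizes regret among pure strategies.*

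*Proof of Claim 3.7.* First, every pure report has regret at least $\rho$. If it has $b_i\le V$, take the candidate with $b_i=V+\rho$ and let $2wV$ decrease to $V$. The VCG sets $y_i=0$, and the $y$-part tends to $\rho$. The case $b_i\ge V$ is symmetric.

It remains to show that $z_i$ has regret at most $\rho$.

Suppose that $w\le1-\eta$. By the choice of $V$, the first bracket of (3.5) is strictly increasing in $x_i$, both for $a_i=V$ and for $a_i=V+2c$. Both maximizations therefore set $x_i=N$, where the two objectives differ by a constant. So the $x$-part is $0$. The $y$-part is at most $\rho$, since the reported $b_i$ is within $\rho$ of the true one.

Suppose that $w>1-\eta$. Then $2wV>V+\rho$, so $y_i=0$ is optimal for both the report and the candidate, and the $y$-part is $0$. Let $T$ be the first bracket under the reports, and let $\hat x$ be its chosen maximizer. First-order optimality gives $T(\hat x+d)\le T(\hat x)-wQ(d)$ for every feasible $\hat x+d$. Under the candidate, the bracket is $T(x)-2cx_i$. So the $x$-part is at most the supremum over $d$ of
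$$-2cd_i-wQ(d)\le\big(-2c\bar d-wc\bar d^{\,2}\big)+\Big(-2c(d_i-\bar d)-\frac{wc}\eta(d_i-\bar d)^2\Big)\le\frac{c(1+\eta)}w<\rho .\qquad\square$$

Let player $0$ report truthfully, which has regret $0$, and let each player $i\ge1$ report $z_i$. The first bracket becomes $2cN\bar x-Q(x)$, so the VCG chooses $x=(N,\dots,N)$ and $y=0$.

For every $\theta\in K$, expression (3.5) equals $-cN^2$ at this lottery and $0$ at $x=y=0$. The loss is at least $cN^2\ge(1-3\eta)N^2=(1-\varepsilon)N^2$. ■

## 3.4 Non-Convex Domains

Without convexity, no function of $n$, $m$ and $\delta$ bounds the loss:

**Theorem 4.** *For all $\delta>0$ and $W>0$, there are a combinatorial auction with two players and six goods, whose domains consist of three monotone valuations each, and a $\delta$-approximate $K$, such that $\mathsf{RM}^{\mathsf{pure}}(K)$ is a single profile $v$ and $\mathrm{Loss}(\theta,v)\ge W$ for every $\theta\in K$.*

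**Proof.** By Claim 3.1, it suffices to give an environment with three alternatives, which we call $\circ$, $+$ and $-$. Both players have domain $\{\theta^+,\theta^-,z\}$ and candidate set $\{\theta^+,\theta^-\}$, where

| | $\circ$ | $+$ | $-$ |
|---|---|---|---|
| $\theta^+$ | $0$ | $W+\delta$ | $W$ |
| $\theta^-$ | $0$ | $W$ | $W+\delta$ |
| $z$ | $0$ | $-W-\delta/2$ | $-W-\delta/2$ |

Against $\theta^+$, the report $z$ leads to $+$, which is optimal for either candidate. The same holds with the signs reversed. Against $z$, it leads to $\circ$, with regret $\delta/2$. So $z$ has regret $\delta/2$.

Against $z$, the report $\theta^+$ leads to $+$. This has regret $\delta$ when the true valuation is $\theta^-$. The report $\theta^-$ is symmetric.

Hence $(z,z)$ is the only profile in $\mathsf{RM}^{\mathsf{pure}}(K)$. It leads to $\circ$, with welfare $0$, whereas $\mathrm{MSW}(\theta)\ge2W$ for every $\theta\in K$. ■
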